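\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{sat}[theo]{Proposition}
\newtheorem{de}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\pk}[1]{\mathbb P\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bP}{\overline\Phi}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\todis}{\stackrel{d}{\to}}
\newcommand{\QED}{\hfill$\Box$\par\medskip}
\newcommand{\pf}[1]{\noindent\textsc{#1.} }

\begin{document}

\begin{center}
{\Large\bf Gaussian Approximation of Perturbed Risks, Isoperimetry,\\[3pt]
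and Pickands' Theorem for Convex Functionals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
{\bf Abstract}: A standard Gaussian vector of finite or infinite dimension is conditioned on an event of probability $p\to0$ and perturbed by Gaussian noise with variance of order $1/\ln(1/p)$. We show that the Gaussian conditional limit known for chi-square risks holds, for a suitable height function and with the classical normalisation, if and only if the event has asymptotically minimal Gaussian perimeter up to a negligible modification. The same condition is necessary and sufficient for the classical form of Berman's sojourn limit theorem. For stationary Gaussian processes satisfying an operator form of Pickands' condition, we deduce the exact tail asymptotics of the supremum of every continuous convex functional which is unbounded above in law. We obtain the same for polynomial chaos whose leading form takes a positive value and, on a modified time scale, for weighted chi-square processes uniformly in the non-negative weights and the degrees of freedom.

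\section{Introduction}
Let $X=(X_i)_{i\ge1}$ and $W=(W_i)_{i\ge1}$ be independent sequences of independent $N(0,1)$ random variables, and define the perturbed sequence
$$X^\rho=\rho X+\sqrt{1-\rho^2}\,W,\qquad \rho\in[0,1).$$
Consider the chi-square risk $\zeta(X)=X_1^2+\dots+X_m^2$. By D\c{e}bicki, Hashorva and Ji \cite{DHJ}, see also \cite{HKW}, if $v\to\infty$ and $v(1-\rho)\to\lambda\in(0,\infty)$, then
\begin{equation}\label{chi}
\Bigl(\frac{\zeta(X)-v}{2},\frac{\zeta(X^\rho)-v}{2}\Bigr)\Bigm|(\zeta(X)>v)\ \todis\ \bigl(E,\ E-\lambda+\sqrt{2\lambda}\,\N\bigr).
\end{equation}
Here and below $E$ is unit exponential, $\N$ is $N(0,1)$, and both are independent of each other and of all other random elements. A single normal risk has the same limit, and in both cases the condition on $\rho$ reads $2\ln(1/p)(1-\rho)\to\lambda$, with $p$ the probability of the conditioning event. It is thus natural to ask which rare events behave in this way.

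The question matters because limits like \eqref{chi} are the local input for the H\"usler--Reiss theorem \cite{HR}, for Berman's sojourn theorem \cite{Berman} and for Pickands' theorem \cite{Pickands,Albin90}. Let $X(t)=(X_i(t))_{i\ge1}$ have independent standardised stationary Gaussian components with correlation function
\begin{equation}\label{r}
r(t)=1-|t|^\alpha+o(|t|^\alpha),\quad t\to0,\qquad |r(t)|<1,\quad t\in(0,T],
\end{equation}
where $\alpha\in(0,2]$. For a number of functionals $g$ it is known that, as $v\to\infty$,
\begin{equation}\label{pick}
\mathbb P\Bigl\{\sup_{t\in[0,T]}g(X(t))>v\Bigr\}\sim TH_\alpha\Bigl(2\ln\frac1{p_v}\Bigr)^{1/\alpha}p_v,\qquad p_v=\pk{g(X(0))>v},
\end{equation}
with $H_\alpha$ the Pickands constant. Chi-square processes are treated in \cite{Albin90,Pit96}; for related results on Hilbert space norms see \cite{IM,Albin92}. The closest general results are those of Piterbarg \cite{Pit16} and Bai \cite{Bai}. They concern homogeneous functions of finitely many variables which are twice differentiable near their maximisers on the sphere, these maximisers forming a finite set or a smooth manifold with a non-degenerate transversal Hessian. A recent survey of the double-sum method is \cite{DHR}.

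In this paper we answer the above question for arbitrary Borel events in arbitrary dimension. The Gaussian approximation holds, for a suitable height function, exactly when the events are asymptotically extremal in the Gaussian isoperimetric inequality. This can be checked without knowing the asymptotics of $p_v$ or the location of the most likely exceedances.

We give three applications. The first establishes \eqref{pick} for \emph{every} continuous convex functional of a Banach space valued Gaussian vector, provided only that $p_v>0$ for all $v$. It also covers polynomial chaos whose leading form takes a positive value, with no non-degeneracy condition, and gives the form that \eqref{pick} takes for chi-square processes with arbitrarily many degrees of freedom. The second shows that the isoperimetric condition is equivalent to Berman's theorem with its classical scaling and limit. The third concerns maxima of triangular arrays.

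Organization of the paper: Section 2 contains the model and the conditional limit theorems, and Section 3 discusses their scope. The applications follow in Section 4 and the proofs in Section 5. The Appendix states the known results (A1)--(A7) that we use and proves a coupling lemma.

\section{Model Description and Main Results}
Write $\gamma$ for the law of $X$ on $\R^{\mathbb N}$, and $|\cdot|$, $\ip\cdot\cdot$ for the norm and inner product of $\ell^2$. For $h\in\ell^2$ put $\ip hX=\sum_ih_iX_i$. Finite-dimensional models, possibly of varying dimension, correspond to functions of finitely many coordinates. Let $\nabla$ be the Malliavin gradient and $\D=\bigcap_{r\ge1}\D^{1,r}$ the Sobolev class in which $F$ and $|\nabla F|$ have all moments; see \cite{Bog}. We abbreviate $F(X)$ to $F$. Further, $\Phi$ is the $N(0,1)$ distribution function, $\bP=1-\Phi$ and $\I=\Phi'\circ\Phi^{-1}$.

We consider events of probability $p_n>0$ with $p_n\to0$, and define $u_n$ by
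$$p_n=\bP(u_n),\qquad\text{so that}\qquad u_n^2\sim2\ln(1/p_n),\quad \I(p_n)\sim u_np_n.$$
The index $n$ is often omitted.

\begin{de}\label{def}
Let $F_n\in\D$, $p_n=\pk{F_n>0}\to0$ and $\kappa_n\to\infty$. Put $\nu_n=\nabla F_n/|\nabla F_n|$, and let $\nu_n$ be a fixed unit vector where $\nabla F_n=0$. We call $(F_n)$ a \emph{Gaussian height with speed} $\kappa_n$ if the following hold.

{\rm(H1)} $\pk{F_n>x}/p_n\to e^{-x}$ for all $x\in\R$.

{\rm(H2)} $\E\bigl[\,\bigl||\nabla F_n|/\kappa_n-1\bigr|^r;\,|F_n|\le M\bigr]=o(p_n)$ for all $r,M\ge1$.

{\rm(H3)} If $\kappa_n^2(1-\rho_n)\to\lambda\in(0,\infty)$ and $x\in\R$, then in probability given $F_n(X)>x$
$$F_n(X^{\rho_n})-F_n(X)+\lambda-\sqrt{2\lambda}\,\ip{\nu_n(X)}W\to0,\qquad |\nu_n(X^{\rho_n})-\nu_n(X)|\to0.$$
\end{de}

Since $\ip{\nu(X)}W$ is $N(0,1)$ and independent of $X$, this is a pathwise form of \eqref{chi}. The basic example is $F=u(X_1-u)$, with speed $u$. The conditions do not change if $p_n,\kappa_n$ are replaced by equivalent sequences.

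The Gaussian perimeter $\Per(A)$ of a Borel set $A$ is the infimum of $\liminf_k\E|\nabla h_k|$ over all sequences $h_k\in\D$ with $0\le h_k\le1$ and $h_k\to\one_A$ in $L^1(\gamma)$. The isoperimetric inequality says that $\Per(A)\ge\I(\gamma(A))$. Our first result is the announced characterisation.

\begin{theo}\label{T1}
For Borel sets $A_n$ with $0<p_n=\gamma(A_n)\to0$ the following are equivalent.

i) There are Borel sets $A_n'$ with $\gamma(A_n\triangle A_n')=o(p_n)$ and $\Per(A_n')\sim\I(p_n)$.

ii) For some $\lambda\in(0,\infty)$ and some $\rho_n$ with $u_n^2(1-\rho_n)\to\lambda$,
\begin{equation}\label{tdc}
\pk{X^{\rho_n}\in A_n\mid X\in A_n}\to\chi(\lambda):=2\bP(\sqrt{\lambda/2}).
\end{equation}

iii) There is a Gaussian height $(F_n)$ with speed $u_n$ such that $\gamma(A_n\triangle\{F_n>0\})=o(p_n)$.

\noindent In this case \eqref{tdc} holds for all such $\lambda$ and $\rho_n$, and we call $(A_n)$ \emph{asymptotically isoperimetric}.
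\end{theo}

Note that $\chi(\lambda)=\pk{E-\lambda+\sqrt{2\lambda}\N>0}$. Hence ii) is necessary for any limit of the form \eqref{chi} on this scale, however the risk is normalised. The theorem shows that this single number already forces the full approximation.

Our second result exhibits Gaussian heights for three classes of risks. Recall that every centered Gaussian vector in a separable Banach space $\mathbb B$ can be realised as an a.s.\ convergent series $\xi=\sum_iX_ie_i$ with $e_i\in\mathbb B$.

\begin{theo}\label{T2}
a) Let $f:\mathbb B\to\R$ be continuous with convex sets $\{f\le v\}$, and let $p=\pk{f(\xi)>v}>0$ for all $v$. Put $N_v(z)=\inf\{t>0:f(z/t)\le v\}$ for $v>f(0)$. Along any sequence $v\to\infty$,
$$F=u^2(N_v(\xi)-1)$$
is a Gaussian height with speed $u$, and $\{F>0\}=\{f(\xi)>v\}$. If moreover $f$ is convex and $f(\xi)$ is in the Gumbel max-domain of attraction with scaling function $w$, then for each $x\in\R$ the events $\{F>x\}$ and $\{w(v)(f(\xi)-v)>x\}$ differ by a set of probability $o(p)$.

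b) Let $g=\sum_{k=0}^dI_k(g_k)$, $d\ge1$, be a sum of multiple Wiener--It\^o integrals whose leading form $P(h)=\ip{g_d}{h^{\otimes d}}$ is positive for some $h\in\ell^2$. Put $p=\pk{g>v}$ and $w(v)=u^2/(dv)$. Along any sequence $v\to\infty$, $F=w(v)(g-v)$ is a Gaussian height with speed $u$.

c) Let $\zeta_n=\sum_ia_{ni}X_i^2$ with $a_{ni}\ge0$ and $0<\sum_ia_{ni}<\infty$, and let $p_n=\pk{\zeta_n>v_n}\to0$. For large $n$ there is a unique $\theta_n\in(0,1/(2\max_ia_{ni}))$ with $\sum_ia_{ni}/(1-2\theta_na_{ni})=v_n$. Then $F_n=\theta_n(\zeta_n-v_n)$ is a Gaussian height with speed $\kappa_n$, where
$$\kappa_n^2=2\theta_n(v_n-\E\zeta_n),\qquad 1+o(1)\le\kappa_n^2/u_n^2\le2+o(1).$$
\end{theo}

Condition (H3) involves one perturbation, of the same size in all coordinates. It nevertheless determines the limits for all jointly Gaussian perturbations of that order.

\begin{theo}\label{T3}
Let $(F_n)$ be a Gaussian height with speed $\kappa_n$. For each $n$ let $X^{(0)},\dots,X^{(k)}$ be jointly Gaussian, each with law $\gamma$, and suppose that their cross-covariance operators $R_{jl}$ on $\ell^2$ satisfy $\|\Id-R_{jl}\|=O(\kappa_n^{-2})$. Put
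$$\Gamma^n_{jl}=\kappa_n^2\ip{\nu_n}{(\Id-R_{jl})\nu_n},$$
and suppose that the matrix $\Gamma^n(X)$, given $F_n(X)>0$, converges in distribution to $\Gamma$. Then for every $x\in\R$
$$\bigl(F_n(X^{(j)})-x\bigr)_{0\le j\le k}\Bigm|\bigl(F_n(X^{(0)})>x\bigr)\ \todis\ \bigl(E+U_j-\Gamma_{0j}\bigr)_{0\le j\le k},$$
where, given $\Gamma$, the vector $U$ is centered Gaussian with $U_0=0$ and $\Var(U_j-U_l)=2\Gamma_{jl}$.
\end{theo}

The matrices $\Gamma^n$ are uniformly bounded, so the convergence assumption always holds along subsequences. They are deterministic if the $R_{jl}$ are multiples of the identity.

\section{Discussions}
By Borell's inequality (A1), the upper limit of the left-hand side of \eqref{tdc} never exceeds $\chi(\lambda)$. Theorem \ref{T1} is therefore a description of the asymptotic equality cases of that inequality for rare sets and correlations near 1. The stability theorems of \cite{MN,Eldan} conclude that a nearly extremal set is close to one half-space; see also \cite{SB} for rare sets. This conclusion is false in our regime, since complements of large discs in the plane are asymptotically isoperimetric. The sets resemble half-spaces only locally, with a random normal $\nu(X)$. A related appearance of mixtures in the logarithmic Sobolev inequality is studied in \cite{ELS}.

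The condition fails for sets whose mass sits at a corner. For $A=\{x_1>v,x_2>v\}$ we have $u^2\sim2v^2$, and the limit in \eqref{tdc} is $\chi(\lambda/2)^2$, which differs from $\chi(\lambda)$ for small $\lambda$. This agrees with the appearance of new constants for conjunctions in \cite{DHJT}.

The proof of Theorem \ref{T2} a) applies to any closed convex sets $K_n\subsetneq\R^{m_n}$ with $\gamma(K_n)\to1$ and $m_n=o(u_n^2)$, because $K_n$ contains the centered ball of radius $u_n$. The restriction on $m_n$ is sharp. For the chi-square risk with $m/v\to c\in(0,1)$, part c) and its proof give
$$\kappa^2=\frac{(v-m)^2}{v},\qquad \frac{\kappa^2}{u^2}\to\frac{(1-c)^2}{1-c+c\ln c}>1,$$
so these events are not asymptotically isoperimetric.

Finally we mention what is not claimed. Theorem \ref{T1} characterises the speed $u$ only. For the asymptotics of suprema we prove sufficient conditions and no converse. The results of \cite{DHJ} for fixed $\rho$ and for non-Gaussian $X$ are not covered here.

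\section{Applications}
Let $X(t)$, $t\in\R$, be a centered stationary Gaussian process in $\R^{\mathbb N}$ with continuous components and with $X(0)$ of law $\gamma$. Let $R(t)$ be the operator on $\ell^2$ with entries $\E X_i(t)X_j(0)$, and fix $T>0$.

\medskip
{\bf Assumption A}: There are $\alpha\in(0,2]$ and a bounded operator $V$ with $\inf_{|h|=1}\ip h{Vh}>0$ such that $\|R(t)-\Id+t^\alpha V\|=o(t^\alpha)$ as $t\downarrow0$. Further, $\|R(t)\|<1$ for $t\in(0,T]$.

\medskip
The components may be dependent and $V$ need not be symmetric. Under \eqref{r} the assumption holds with $V=\Id$. For measurable $g$ the process $g(X(t))$ is continuous in probability, and suprema refer to a separable version. Let $B_\alpha$ be a fractional Brownian motion with variance $t^\alpha$, and put $Z(t)=E+\sqrt2B_\alpha(t)-t^\alpha$. We use the representation \cite{Albin90}
\begin{equation}\label{Ha}
H_\alpha=\lim_{a\downarrow0}a^{-1}\mathbb P\Bigl\{\sup_{l\ge1}Z(al)\le0\Bigr\}.
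\end{equation}

\underline{\bf Pickands' theorem for general functionals}:

\begin{theo}\label{T4}
Suppose that Assumption A holds and that $(F_n)$ is a Gaussian height with speed $\kappa_n=O(u_n)$. Then
$$\mathbb P\Bigl\{\sup_{t\in[0,T]}F_n(X(t))>0\Bigr\}\sim TH_\alpha\,\E\bigl[\ip{\nu_n}{V\nu_n}^{1/\alpha}\bigm|F_n>0\bigr]\,\kappa_n^{2/\alpha}p_n.$$
In particular, this holds for all three classes in Theorem \ref{T2}.
\end{theo}

\begin{korr}
Let the components of $X(t)$ be independent with common correlation function satisfying \eqref{r}. Then \eqref{pick} holds for every $g=f(\xi)$ as in Theorem \ref{T2} a) and for every $g$ as in Theorem \ref{T2} b). Moreover, uniformly in $m\ge1$ as $(v-m)/\sqrt m\to\infty$,
$$\mathbb P\Bigl\{\sup_{t\in[0,T]}\sum_{i=1}^mX_i^2(t)>v\Bigr\}\sim TH_\alpha\Bigl(\frac{(v-m)^2}{v}\Bigr)^{1/\alpha}\mathbb P\Bigl\{\sum_{i=1}^mX_i^2>v\Bigr\}.$$
\end{korr}

No domain of attraction condition is needed here. The convex class includes all norms, the maximum of any continuous Gaussian field on a compact metric space, and the largest eigenvalue of a symmetric Gaussian matrix of fixed size with arbitrarily correlated entries, apart from degenerate cases. It also includes non-homogeneous functionals, such as the aggregated log-normal risk $\sum_{j\le k}\exp(\mu_j+\ip{h_j}X)$ and the aggregated log-chi risk of \cite{DHJ} with positive signs.

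\medskip
\underline{\bf Berman's sojourn limit theorem}: For Borel sets $A_n$ with $0<p_n=\gamma(A_n)\to0$ put
$$L_n=u_n^{2/\alpha}\int_0^T\one(X(t)\in A_n)\,dt,\qquad B(x)=\mathbb P\Bigl\{\int_0^\infty\one(Z(t)>0)\,dt>x\Bigr\}.$$

\begin{theo}\label{T5}
Suppose that Assumption A holds with $V=\Id$. Then
\begin{equation}\label{berm}
\frac{1}{\E L_n}\int_x^\infty\pk{L_n>y}\,dy\to B(x)
\end{equation}
at all continuity points $x>0$ of $B$ if and only if $(A_n)$ is asymptotically isoperimetric.
\end{theo}

\underline{\bf Maxima of triangular arrays}: The next result extends the limit theorem of \cite{HR,HKW} beyond normal and chi-square risks.

\begin{sat}\label{P}
Let $g=f(\xi)$ satisfy the assumptions of the last sentence of Theorem \ref{T2} a), or let $g$ be as in Theorem \ref{T2} b). Choose $b_n$ with $n\pk{g>b_n}\to1$. Let $X^{(0)},\dots,X^{(k)}$ be jointly Gaussian, each with law $\gamma$, with $R_{jl}=\rho_{jl,n}\Id$ and $4(1-\rho_{jl,n})\ln n\to\lambda_{jl}<\infty$. Then the componentwise maximum of $n$ independent copies of $\bigl(w(b_n)(g(X^{(j)})-b_n)\bigr)_{j\le k}$ converges to the H\"usler--Reiss distribution with variogram $(\lambda_{jl})$.
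\end{sat}

\section{Proofs}
We write
$$\E_n=p^{-1}\E,\qquad\DD(g,h)=\kappa^{-2}\E_n\ip{\nabla g}{\nabla h},$$
$$T_\rho g(X)=\E[g(X^\rho)\mid X],\qquad S_\lambda\psi(x)=\E\psi(x-\lambda+\sqrt{2\lambda}\N),$$
and $\LL$ for the Ornstein--Uhlenbeck generator, so that $T_{\exp(-t)}=e^{t\LL}$. Let $\mathcal T$ be the class of smooth functions $\phi$ which vanish near $-\infty$ and have $\phi'\in C_c^\infty(\R)$. Positive constants $c,C$ may change from line to line.

Three simple facts are used repeatedly. First, the pair $(X,X^\rho)$ is exchangeable. Second,
\begin{equation}\label{sym}
\int\phi\,(S_\lambda\psi)\,e^{-x}dx=C_\lambda\iint\phi(x)\psi(y)\exp\Bigl(-\frac{(x-y)^2}{4\lambda}-\frac{x+y}2\Bigr)dx\,dy,
\end{equation}
where the kernel is positive and symmetric. Third, if (H1) holds and $|Y_n|\le C$, then along a subsequence $\E_n[Y_n\phi(F)]\to\int\beta\phi\,e^{-x}dx$ for all bounded continuous $\phi$ vanishing near $-\infty$, with $|\beta|\le C$. We call $\beta$ a \emph{limit density} of $Y_n$.

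\subsection*{Criteria for Gaussian heights}

\begin{lem}\label{L1}
Suppose that {\rm(H1)} and {\rm(H2)} hold, and that
\begin{equation}\label{W}
\DD(\phi(F),h)-\E_n[(\phi'-\phi'')(F)\,h]\to0
\end{equation}
for each $\phi\in\mathcal T$ and each uniformly bounded sequence $h=h_n\in\D$ with $\DD(h,h)=O(1)$. Then {\rm(H3)} holds.
\end{lem}

\pf{Proof} Fix $\psi\in\mathcal T$ and put $h^\lambda=T_{\exp(-\lambda/\kappa^2)}\psi(F)$. Then $|h^\lambda|\le\sup|\psi|$ and $\DD(h^\lambda,h^\lambda)\le\DD(\psi(F),\psi(F))=O(1)$. For $\phi\in C_c^\infty$ the function $\lambda\mapsto\E_n[\phi(F)h^\lambda]$ has the uniformly bounded derivative $-\DD(\phi(F),h^\lambda)$. By a diagonal argument, any subsequence has a further one along which these functions converge locally uniformly to $\int\phi\,\beta_\lambda e^{-x}dx$, with $|\beta_\lambda|\le\sup|\psi|$ and $\beta_0=\psi$. By \eqref{W},
$$\int\phi\,(\beta_\lambda-\psi)e^{-x}dx=\int_0^\lambda\!\!\int(\phi''-\phi')\beta_se^{-x}dx\,ds .$$
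Thus $\beta$ is a bounded weak solution of $\partial_\lambda\beta=\beta''-\beta'$. Uniqueness of bounded solutions of the heat equation gives $\beta_\lambda=S_\lambda\psi$. Hence, if $\kappa^2(1-\rho)\to\lambda\in(0,\infty)$,
\begin{equation}\label{two}
\E_n[\phi(F(X))\psi(F(X^\rho))]\to\int\phi\,(S_\lambda\psi)e^{-x}dx,\qquad\phi\in C_c^\infty.
\end{equation}
Using \eqref{W} once more and integrating by parts, we obtain
\begin{equation}\label{grad}
\DD(\phi(F),T_\rho\psi(F))\to\int\phi'\,(S_\lambda\psi')e^{-x}dx,\qquad\phi,\psi\in\mathcal T.
\end{equation}

Take $\phi\in\mathcal T$ non-decreasing and non-zero, and let $\mathbb Q_n$ be the probability measure with density proportional to $\phi'(F(X))$. By \eqref{two}, under $\mathbb Q_n$ the pair $(F(X),F(X^\rho))$ converges in distribution to $(Y,Y')$, where $Y'=Y-\lambda+\sqrt{2\lambda}N_1$ and $N_1$ is $N(0,1)$ and independent of $Y$. By (A6), the left-hand side of \eqref{grad} equals both
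$$\frac{\rho}{\kappa^2}\E_n\bigl[\phi'(F(X))\psi'(F(X^\rho))\ip{\nabla F(X)}{\nabla F(X^\rho)}\bigr]$$
and
$$\frac{\rho}{\kappa^2\sqrt{1-\rho^2}}\E_n\bigl[\phi'(F(X))\psi(F(X^\rho))\ip{\nabla F(X)}W\bigr].$$
By (H2) and the Cauchy--Schwarz inequality, $\nabla F$ can be replaced by $\kappa\nu$ in both expressions. The first one, compared with \eqref{two}, gives
$$\E_{\mathbb Q_n}\bigl[\psi'(F(X^\rho))\bigl(1-\ip{\nu(X)}{\nu(X^\rho)}\bigr)\bigr]\to0.$$
Since $\psi'\in C_c^\infty$ is arbitrary and $F(X^\rho)$ is tight, $|\nu(X^\rho)-\nu(X)|\to0$ in $\mathbb Q_n$-probability.

Let $(Y,Y',N_2)$ be a subsequential limit of $(F(X),F(X^\rho),\ip{\nu(X)}W)$ under $\mathbb Q_n$. Then $N_2$ is also $N(0,1)$ and independent of $Y$. The second expression gives
$$\E[N_2\psi(Y')]=\sqrt{2\lambda}\,\E\psi'(Y')=\E[N_1\psi(Y')],\qquad\psi\in\mathcal T.$$
Hence $\E[N_2-N_1\mid Y']=0$, and so $\E[(N_2-N_1)Y']=0$. This means that $\E N_1N_2=1$, that is, $N_1=N_2$. Both limits in (H3) therefore hold under $\mathbb Q_n$. As $\phi$ is arbitrary and $\pk{F>M}/p\to e^{-M}$, (H3) follows. \QED

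The next lemma is the main step. It says that a tail condition and a sharp bound on the gradient alone imply the Gaussian approximation. The cut-off in its proof is the classical one for ground states of a critical Hardy inequality.

\begin{lem}\label{L2}
If $F\in\D$ satisfies {\rm(H1)} and $\mathrm{ess\,sup}\,|\nabla F|\le(1+o(1))u$, then $F$ is a Gaussian height with speed $u$.
\end{lem}

\pf{Proof} Let $\kappa=u$ and fix $M>0$. Since $\pk{F>-2M}=O(p)$, (A3) provides $\ve_n\to0$ such that the form
$$Q(g,g)=\DD(g,g)-(1/4-\ve_n)\E_ng^2$$
is non-negative on the space of $g\in\D$ which vanish outside $\{F>-2M\}$. Fix $\omega\in C_c^\infty(-2,2)$ with $\omega=1$ on $[-1,1]$, and put $\psi_M(x)=e^{x/2}\omega(x/M)$. Then
$$\int\bigl(\psi_M'^2-\psi_M^2/4\bigr)e^{-x}dx=\frac{C_0}M,\qquad C_0=\int\omega'^2,$$
so by (H1)
\begin{equation}\label{null}
0\le Q(\psi_M(F),\psi_M(F))=\frac{C_0}M-\E_n\Bigl[\psi_M'(F)^2\Bigl(1-\frac{|\nabla F|^2}{u^2}\Bigr)\Bigr]+o(1).
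\end{equation}
We have $1-|\nabla F|^2/u^2\ge-o(1)$ uniformly, and $\psi_M'^2=e^x/4$ on $[-M,M]$. Hence for $M_0\le M$
$$\limsup_n\E_n\bigl[e^F\,\bigl|1-|\nabla F|^2/u^2\bigr|;\,|F|\le M_0\bigr]\le4C_0/M.$$
Letting $M\to\infty$ gives (H2), because $|\nabla F|/u$ is bounded.

Let $\phi,h$ be as in \eqref{W} and put $g=2e^{-F/2}\phi'(F)h$. Then $\limsup_nQ(g,g)\le C$, with $C$ not depending on $M$. If $(-M,M)$ contains the support of $\phi'$, the chain rule gives
$$Q(\psi_M(F),g)=\DD(\phi(F),h)+\E_n\Bigl[\bigl(\phi''-\tfrac12\phi'\bigr)(F)\,h\,\frac{|\nabla F|^2}{u^2}\Bigr]-\bigl(\tfrac12-2\ve_n\bigr)\E_n[\phi'(F)h].$$
By (H2) this is the left-hand side of \eqref{W} up to $o(1)$. By \eqref{null} and the Cauchy--Schwarz inequality for $Q$, its modulus has upper limit at most $(CC_0/M)^{1/2}$. Letting $M\to\infty$ proves \eqref{W}, and Lemma \ref{L1} applies. \QED

\begin{lem}\label{L3}
Let $F\in\D$ be in the domain of $\LL$, let $0<p=\pk{F>0}\to0$ and $\kappa\to\infty$, and put
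$$\Delta=\bigl||\nabla F|^2/\kappa^2-1\bigr|+\bigl|\LL F/\kappa^2+1\bigr|.$$
Suppose that $\E\Delta^r=O(1)$ for every $r\ge1$, and that for all $\ve,M>0$ there is $c>0$ with $\pk{\Delta>\ve,F>-M}=O(p^{1+c})$. Then $F$ is a Gaussian height with speed $\kappa$.
\end{lem}

\pf{Proof} H\"older's inequality gives, for all $x\in\R$ and $r\ge1$,
\begin{equation}\label{hol}
\E[\Delta^r;F>x]=o(\pk{F>x}+p).
\end{equation}
For $x<y$ let $\psi(s)=(e^{\min(s,y)-x}-1)_+$. From $\E[\psi'(F)|\nabla F|^2+\psi(F)\LL F]=0$ and \eqref{hol} we get
$$\pk{F>x}-e^{y-x}\pk{F>y}=\E(\psi'-\psi)(F)=o(\pk{F>x}+p),$$
where $\psi'$ is the left derivative. Taking $x=0$ or $y=0$ yields (H1). Now \eqref{hol} yields (H2). It also yields \eqref{W}, because
$$\DD(\phi(F),h)=-\kappa^{-2}\E_n\bigl[h\bigl(\phi'(F)\LL F+\phi''(F)|\nabla F|^2\bigr)\bigr].$$
Lemma \ref{L1} completes the proof. \QED

\subsection*{Proofs of the main results}

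\pf{Proof of Theorem \ref{T1}} By (H1) and (H3), iii) implies \eqref{tdc} for all $\lambda$ and $\rho_n$, and hence ii).

\emph{iii) implies i).} Put $\Lambda(y)=\E[|\nabla F|;0<F\le y]$. By (H1) and (H2), $\Lambda(\ve)\le(\ve+o(1))up$ for each $\ve>0$. Since $\Lambda$ is non-decreasing, there is $y_n\in(0,\ve)$ at which $\Lambda'$ exists and is at most $\Lambda(\ve)/\ve$. The functions $\min(1,(F-y_n)_+/\delta)$ with $\delta\downarrow0$ show that $\Per\{F>y_n\}\le\Lambda'(y_n)$. Let $\ve=\ve_n\to0$ slowly and take $A_n'=\{F>y_n\}$. The matching lower bound is the isoperimetric inequality.

For the other two implications let $u^2(1-\rho)\to\lambda=2\tau$, and put
$$\varrho=\sqrt\rho,\qquad s=\sqrt{1-\rho}\sim\sqrt{2\tau}/u,\qquad g=T_\varrho\one_A,\qquad g_*=T_\varrho\one_{\{x_1>u\}}=\Phi\Bigl(\frac{\varrho X_1-u}s\Bigr).$$
Then $\E g=\E g_*=p$, $\E g^2=\pk{X\in A,X^\rho\in A}$ and $\E_ng_*^2\to\chi(\lambda)$. Since $\E(g-y)_+=\sup_B\E[(g-y)\one_B]$, (A1) gives
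\begin{equation}\label{cx}
\E(g-y)_+\le\E(g_*-y)_+,\qquad y\in[0,1].
\end{equation}
Thus $g$ is below $g_*$ in the convex order.

\emph{i) implies ii).} We may assume that $A_n=A_n'$. As $\I''=-1/\I\le-2$, the function $\I(y)+y^2$ is concave. Applying (A2) conditionally on $X$ to approximations of $\one_A$ gives $\E\I(g)\le s\Per(A)$. A Gaussian integral gives $\E\I(g_*)=s\I(p)$. Hence by \eqref{cx}
$$0\le\E g_*^2-\E g^2\le\E\I(g)-\E\I(g_*)\le s\bigl(\Per(A)-\I(p)\bigr)=o(p).$$

\emph{ii) implies iii).} Put $F=\tau+\sqrt{2\tau}\,\Phi^{-1}(g)$. By (A6), $F\in\D$ and $|\nabla F|\le\sqrt{2\tau}\varrho/s\sim u$. For $y\in(0,1)$ we have
$$\pk{g_*>y}/p\to e^{-x(y)},\qquad x(y)=\tau+\sqrt{2\tau}\,\Phi^{-1}(y).$$
By ii),
$$2\int_0^1\bigl(\E_n(g_*-y)_+-\E_n(g-y)_+\bigr)dy=\E_ng_*^2-\E_ng^2\to0,$$
and the integrand is non-negative by \eqref{cx}. So the monotone convex functions $\E_n(g-y)_+$ converge on $(0,1)$ to the differentiable function $\int_y^1e^{-x(z)}dz$. Their right derivatives then converge too, that is, $\pk{g>y}/p\to e^{-x(y)}$. This is (H1), and by Lemma \ref{L2} $F$ is a Gaussian height with speed $u$.

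It remains to compare $A$ with $\{F>0\}$. Let $\beta$ be a limit density of $\one_A$ and let $\psi\in C_c^\infty$. By exchangeability,
$$\E_n[\one_A(X)\psi(F(X^\varrho))]=\E_n[g\,\psi(F)],\qquad\text{where }g=(S_\tau\one_{(0,\infty)})(F).$$
On the left, the contribution of $\{|F(X)|>M\}$ vanishes as $n\to\infty$ and then $M\to\infty$, by exchangeability and (H3). So by (H3) and \eqref{sym} the left-hand side tends to $\int(S_\tau\beta)\psi e^{-x}dx$. Therefore $S_\tau\beta=S_\tau\one_{(0,\infty)}$. Gaussian convolution is injective on $L^\infty(\R)$, so $\beta=\one_{(0,\infty)}$. Thus $\pk{X\in A,F>0}\sim p$, which proves iii). \QED

\pf{Proof of Theorem \ref{T2}} a) For $v>f(0)$ the set $\{f\le v\}$ is a closed convex neighbourhood of $0$ with gauge $N_v$, and it equals $\{N_v\le1\}$. By separability $N_v$ is a countable supremum of continuous linear functionals, so $N_v(\xi)=\sup_j\ip{h_j}X$ with $h_j\in\ell^2$. Since $\pk{\ip{h_j}X>1}\le p$, we have $|h_j|\le1/u$ for large $v$. Hence $F\in\D$ and $|\nabla F|\le u$.

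Put $G(t)=\Phi^{-1}(\pk{N_v(\xi)\le t})$, so that $G(1)=u$. Fix $\delta\in(0,1/2)$. As $\pk{N_v(\xi)\le\delta}=\pk{f(\xi/\delta)\le v}\to1$, we have $G(\delta)\ge0$ for large $v$. By (A4), for $1-\delta\le s<t$,
$$u\le\frac{G(t)-G(s)}{t-s}\le\frac{G(1-\delta)-G(\delta)}{1-2\delta}\le\frac u{1-2\delta}.$$
Thus $G(1+x/u^2)=u+(x+o(1))/u$ for each $x$. This gives (H1), and Lemma \ref{L2} applies. The lower bound on the slope also gives
\begin{equation}\label{ui}
\pk{F>y}\le\bP(u+y/u)\le pe^{-y},\qquad y\ge0.
\end{equation}

Suppose now that $f$ is convex. If $s>N_a(z)$ and $t>N_b(z)$, then $f(\frac12(s^{-1}+t^{-1})z)\le(a+b)/2$. Hence $N_{(a+b)/2}(z)\le2st/(s+t)\le(s+t)/2$. Put $D_x=x+u^2(N_{v+x/w(v)}(\xi)-1)$. Then
$$F=D_0\le(D_x+D_{-x})/2,\qquad\{D_x>x\}=\{w(v)(f(\xi)-v)>x\}.$$
By the Gumbel assumption the level $v+x/w(v)$ has tail probability $(e^{-x}+o(1))p$, and so its normal quantile is $(1+o(1))u$. Applying (H1) and \eqref{ui} at this level, we see that $\pk{D_x>y}/p$ and $\E_n(D_x-y)_+$ both tend to $e^{-y}$, for all $x,y$. Consequently the non-negative variable
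$$\tfrac12(D_x-x)_++\tfrac12(D_{-x}-x)_+-(F-x)_+$$
has mean $o(p)$. It exceeds $\ve/2$ on $\{F\le x,D_x>x+\ve\}$, so this event has probability $o(p)$ for every $\ve>0$. Since $\pk{F>x}\sim pe^{-x}$ and $\pk{D_x>y}\sim pe^{-y}$ for all $y$, the last claim of a) follows.

b) Let $b=\sup_{|h|\le1}P(h)>0$ and write $v=bs^d$. By (A7), $\ln p\sim-s^2/2$, so $u\sim s$. The minimum of $|h|^2/2$ on $\{P\ge b\}$ is $1/2$. Every minimiser maximises $P$ on the unit sphere, so it satisfies $P(h)=b$ and, by Lagrange's rule and homogeneity, $\nabla P(h)=dbh$. As the rate function in (A7) has compact level sets, for each $\ve>0$ there is $\delta>0$ such that its infimum over the closed set
$$\Bigl\{z:\ z_1\ge b-\delta,\ \ \bigl||z_2|^2/(db)^2-1\bigr|+\bigl|z_3/(db)+1\bigr|\ge\ve/2\Bigr\}$$
exceeds $1/2$. We have
$$\frac{|\nabla F|}u=\frac us\cdot\frac{s^{1-d}|\nabla g|}{db},\qquad\frac{\LL F}{u^2}=\frac{s^{-d}\LL g}{db}.$$
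Since $|\nabla g|$ and $\LL g$ have all moments, both conditions of Lemma \ref{L3} hold with $\kappa=u$.

c) We first note that for each $\ve>0$ there is $c_\ve>0$ such that
\begin{equation}\label{anti}
\mathbb P\Bigl\{0<\sum_ic_i(X_i^2-1)<\ve\Bigr\}\ge c_\ve\qquad\text{whenever } c_i\ge0,\ \ 2\sum_ic_i^2=1.
\end{equation}
Indeed, order the coefficients decreasingly. By a diagonal argument and the central limit theorem, any sequence of such sums has a subsequential limit in law of the form $c_0\N+\sum_ic_i(X_i^2-1)$, with non-negative coefficients and variance 1. This limit is the sum of a centered variable and an independent variable with positive density on $[0,\infty)$, so it charges $(0,\ve)$.

By \eqref{anti}, $v>\E\zeta$ for large $n$, so $\theta$ exists and is unique. Put $b_i=2\theta a_i\in[0,1)$ and $J=-\ln\E e^F$. Then
$$\kappa^2=\sum_i\frac{b_i^2}{1-b_i},\qquad J=\frac12\sum_i\Bigl(\frac{b_i}{1-b_i}+\ln(1-b_i)\Bigr)\in\Bigl[\frac{\kappa^2}4,\frac{\kappa^2}2\Bigr],$$
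as one sees by comparing power series. Under $d\widetilde{\mathbb P}=e^{F+J}d\mathbb P$ the variables $Y_i=\sqrt{1-b_i}X_i$ are independent $N(0,1)$. Direct calculation gives
$$F=\frac12\sum_i\frac{b_i}{1-b_i}(Y_i^2-1),\qquad\LL F=-2F-\kappa^2,\qquad|\nabla F|^2+\LL F=\sum_ib_i(1-Y_i^2).$$
Since $b/(1-b)=b+b^2/(1-b)$, the standard deviation of $F$ under $\widetilde{\mathbb P}$ is at most $\kappa+\kappa^2$. So \eqref{anti} yields
$$c_\ve e^{-J-\ve(\kappa+\kappa^2)}\le p\le e^{-J}.$$
Hence $\kappa\to\infty$ and $u^2\sim2J$, which gives the bounds on $\kappa^2/u^2$.

Next, $\kappa^2\Delta\le4|F|+|\sum_ib_i(1-Y_i^2)|$. We have $\pk{F>\ve\kappa^2}\le e^{-J-\ve\kappa^2}$. As $b_i\le1$ and $\sum_ib_i^2\le\kappa^2$, Bernstein's inequality under $\widetilde{\mathbb P}$ gives, with $c=c(\ve)>0$,
$$\mathbb P\Bigl\{F>-M,\ \Bigl|\sum_ib_i(1-Y_i^2)\Bigr|>\ve\kappa^2\Bigr\}\le2e^{M-J-c\kappa^2}.$$
Finally, $|\nabla F|^2=\sum_ib_i^2X_i^2$ and $\LL F=\sum_ib_i(1-X_i^2)$ have $L^r(\mathbb P)$-norms $O(\kappa^2)$. Lemma \ref{L3} applies. \QED

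The following lemma reduces general perturbations to those in (H3). It is proved in the Appendix.

\begin{lem}\label{L4}
Let $X^{(0)},\dots,X^{(k)}$ be jointly Gaussian, each with law $\gamma$, and let $\|\Id-R_{jl}\|\le\ve$ for all $j,l$, where $\ve>0$. Let $\delta>0$ and $K=\delta+3(k+1)^2/\delta$, and suppose that $K\ve<1$. Put $Y^{(j)}=\sqrt{1-\delta\ve}\,X^{(j)}+\sqrt{\delta\ve}\,\widetilde W^{(j)}$, with new independent $\widetilde W^{(j)}$ of law $\gamma$. Then
$$(Y^{(j)})_{j\le k}\stackrel d=\bigl(\sqrt{1-K\ve}\,X+\sqrt{K\ve}\,W^{(j)}\bigr)_{j\le k},$$
where the $W^{(j)}$ are jointly Gaussian, each with law $\gamma$, and jointly independent of $X$.
\end{lem}

\pf{Proof of Theorem \ref{T3}} \emph{Step 1: $F$ and $\Gamma^n$ are asymptotically independent.} Let $b$ be a bounded Lipschitz function, let $\beta$ be a limit density of $b(\Gamma^n)$, and put $\rho=1-\kappa^{-2}$. For $\phi,\psi\in C_c^\infty$, (H3) gives
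$$\E_n[b(\Gamma^n(X))\phi(F(X))\psi(F(X^\rho))]\to\int\beta\phi\,(S_1\psi)e^{-x}dx.$$
The matrix $\Gamma^n$ is a uniformly Lipschitz function of $\nu$, so by (H3) we may replace $\Gamma^n(X)$ by $\Gamma^n(X^\rho)$. By exchangeability the limit is then symmetric in $\phi,\psi$. In view of \eqref{sym}, $\beta(x)=\beta(y)$ for almost all $(x,y)$, and hence $\beta=\E b(\Gamma)$. Thus for every $x$, given $F>x$, the pair $(F-x,\Gamma^n)$ converges in distribution to $(E,\Gamma)$.

\emph{Step 2: the limit for the vectors $Y^{(j)}$.} Apply Lemma \ref{L4} with $\ve=C_1/\kappa^2$, for a suitable constant $C_1$, and with $\delta\le1$. Put $\lambda=KC_1/2$ and $G_j=\sqrt{2\lambda}\ip{\nu(X)}{W^{(j)}}$. Given $X$, the $G_j$ are centered and jointly Gaussian with variance $2\lambda$, and
$$\Var(G_j-G_l\mid X)=2(\Gamma^n_{jl}(X)+C_1\delta)+o(1),\qquad j\ne l.$$
By (H3), applied to each $j$ separately, $F(Y^{(j)})-F(X)+\lambda-G_j\to0$ in probability given $F(X)>-M'$, for any $M'$.

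Let $\Psi$ be a bounded Lipschitz function on $\R^{k+1}$ which vanishes when $x_0\le-M$. By exchangeability and (H3), $\pk{F(X)\le-M',F(Y^{(0)})>-M}/p\to0$ as $n\to\infty$ and then $M'\to\infty$. Writing $G$ also for the limit of $(G_j)$, we obtain from Step 1
$$\E_n\Psi\bigl((F(Y^{(j)}))_j\bigr)\to\int\E\Psi\bigl((z-\lambda+G_j)_j\bigr)e^{-z}dz=\int\E\bigl[e^{G_0-\lambda}\Psi\bigl((x+G_j-G_0)_j\bigr)\bigr]e^{-x}dx.$$
Put $\Gamma^\delta_{jl}=\Gamma_{jl}+C_1\delta\one(j\ne l)$. Given $\Gamma$, the weight $e^{G_0-\lambda}$ has mean one, preserves covariances, and shifts $G_j-G_0$ by $\mathrm{Cov}(G_j-G_0,G_0)=-\Gamma^\delta_{0j}$. The limit is therefore
\begin{equation}\label{lim}
\int\E\Psi\bigl((x+U_j^\delta-\Gamma^\delta_{0j})_j\bigr)e^{-x}dx,
\end{equation}
where $U^\delta$ is defined as $U$ with $\Gamma^\delta$ in place of $\Gamma$.

\emph{Step 3: $\delta\downarrow0$.} By \eqref{lim},
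$$\limsup_n\ \pk{F(Y^{(0)})>-M-1,\ \textstyle\min_jF(Y^{(j)})\le-M'}/p\to0,\qquad M'\to\infty,$$
uniformly in $\delta\le1$. Each pair $(X^{(j)},Y^{(j)})$ is exchangeable and falls under (H3) with parameter $C_1\delta/2$. So for all $M',\eta>0$
$$\lim_{\delta\downarrow0}\limsup_n\ \pk{\max(F(X^{(j)}),F(Y^{(j)}))>-M',\ |F(X^{(j)})-F(Y^{(j)})|>\eta}/p=0.$$
Hence $\E_n\Psi((F(X^{(j)}))_j)$ tends to \eqref{lim} with $\delta=0$. Together with (H1) this is the claim. \QED

\subsection*{Proofs for the applications}

Under Assumption A, $R$ is norm continuous and $R(t)^*R(t)=\Id-t^\alpha(V+V^*)+o(t^\alpha)$. Hence $1-\|R(t)\|\ge ct^\alpha$ on $[0,T]$. Let $\gamma(A)=\bP(u)$ with $u>0$, and put $\rho=\|R(t)\|$. Expanding $\one_A$ in Wiener chaos and using $\|R(t)^{\otimes k}\|=\rho^k$, and then (A1), we get for $t\in(0,T]$
\begin{equation}\label{dbl}
\pk{X(0)\in A,X(t)\in A}\le\pk{X\in A,X^\rho\in A}\le\bP\Bigl(u\sqrt{\tfrac2{1+\rho}}\Bigr)\le\gamma(A)e^{-cu^2t^\alpha}.
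\end{equation}

\pf{Proof of Theorem \ref{T4}} We use the discretisation scheme of \cite{Pickands,Albin90}. Put $q=\kappa^{-2/\alpha}$ and $\eta(t)=F(X(qt))$. Passing to a subsequence, we may assume that $\ip\nu{V\nu}^{1/\alpha}$, given $F>0$, converges in distribution to some $\sigma$, which is bounded away from $0$ and $\infty$. We take $\sigma$ independent of $Z$. By Theorem \ref{T3}, the finite-dimensional distributions of $\eta(t)-y$, $t\ge0$, given $\eta(0)>y$, converge to those of $Z(\sigma t)$.

Fix $a\in(0,1)$ and let $J=\lfloor T/(aq)\rfloor$. Decomposing according to the last exceedance gives
$$\mathbb P\Bigl\{\max_{0\le j\le J}\eta(aj)>y\Bigr\}=\sum_{j=0}^J\pk{\eta(0)>y,\ \eta(al)\le y\text{ for }1\le l\le j}.$$
By \eqref{dbl} and $\kappa=O(u)$, each term with $j\ge k$ differs from the $k$th term by at most $Cp\sum_{l>k}e^{-c(al)^\alpha}$. Letting $n\to\infty$ and then $k\to\infty$, we obtain
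\begin{equation}\label{grid}
\frac q{Tp}\,\mathbb P\Bigl\{\max_{0\le j\le J}\eta(aj)>y\Bigr\}\to\frac{e^{-y}}a\mathbb P\Bigl\{\sup_{l\ge1}Z(\sigma al)\le0\Bigr\}.
\end{equation}
By \eqref{Ha}, the right-hand side tends to $e^{-y}H_\alpha\E\sigma$ as $a\downarrow0$. Taking $y=0$ gives the lower bound.

For the upper bound fix $\ve>0$, $r>2/\alpha$, and $\psi\in\mathcal T$ with $\psi=0$ on $(-\infty,-\ve]$ and $\psi=1$ on $[0,\infty)$. By (H1) and (H2), $\|\nabla\psi(F)\|_r\le C\kappa p^{1/r}$. Apply Lemma \ref{L4} with $k=\delta=1$ to $X^{(0)}=X(qs)$ and $X^{(1)}=X(qt)$. Each of the four pairs $(X^{(j)},Y^{(j)})$ and $(X,Y^{(j)})$, $j=0,1$, has the law of $(X,X^\rho)$ for some $\rho$ with $1-\rho\le C|t-s|^\alpha/\kappa^2$. By (A5) and the triangle inequality, for large $n$,
$$\|\psi(\eta(t))-\psi(\eta(s))\|_r\le C|t-s|^{\alpha/2}p^{1/r},\qquad|t-s|\le1.$$
Dyadic chaining gives
$$\Bigl\|\sup_{t\in[0,a]}|\psi(\eta(t))-\psi(\eta(0))|\Bigr\|_r\le Cp^{1/r}\sum_{k\ge0}2^{k/r}(a2^{-k})^{\alpha/2}\le Ca^{\alpha/2}p^{1/r}.$$
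Therefore $\pk{\eta(0)\le-\ve,\sup_{[0,a]}\eta>0}\le Ca^{r\alpha/2}p$, with $C$ not depending on $a$ or $n$. By stationarity,
$$\mathbb P\Bigl\{\sup_{[0,T/q]}\eta>0\Bigr\}\le\mathbb P\Bigl\{\max_{0\le j\le J}\eta(aj)>-\ve\Bigr\}+C(J+1)a^{r\alpha/2}p.$$
Multiply by $q/(Tp)$, use \eqref{grid}, and let $n\to\infty$, $a\downarrow0$ and $\ve\downarrow0$ in this order. \QED

\pf{Proof of Theorem \ref{T5}} Put $q=u^{-2/\alpha}$, $\ell(s)=\int_0^s\one(X(qt)\in A)dt$, and $\chi_n(t)=\pk{X(qt)\in A\mid X(0)\in A}\one(t\le T/q)$. As in \cite{Berman}, the identity
$$(L_n-x)_+=\int_0^{T/q}\one(X(qt)\in A)\,\one(L_n-\ell(t)>x)\,dt$$
and stationarity show that the left-hand side of \eqref{berm} equals
\begin{equation}\label{palm}
\frac qT\int_0^{T/q}\pk{\ell(s)>x\mid X(0)\in A}\,ds.
\end{equation}
By \eqref{dbl} and (A1), $\chi_n(t)\le e^{-ct^\alpha}$ and $\limsup_n\chi_n(t)\le\chi(t^\alpha)$ for $t>0$.

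Suppose that $(A_n)$ is asymptotically isoperimetric. By Theorems \ref{T1} and \ref{T3} and bounded convergence, for fixed $s_0$ all conditional moments of the bounded variable $\ell(s_0)$ converge to those of $\int_0^{s_0}\one(Z(t)>0)dt$. The conditional mean of $\ell(T/q)-\ell(s_0)$ is at most $\int_{s_0}^\infty e^{-ct^\alpha}dt$. Letting $s_0\to\infty$, we obtain \eqref{berm} from \eqref{palm}.

Conversely, assume \eqref{berm}. Integrating \eqref{palm} over $x>0$ and using Fatou's lemma, we get
$$\liminf_n\int_0^\infty\chi_n(t)\,dt\ge\int_0^\infty B(x)\,dx=\int_0^\infty\chi(t^\alpha)\,dt.$$
With the two upper bounds on $\chi_n$, this gives $\chi_n(t)\to\chi(t^\alpha)$ in $L^1(0,\infty)$. So any subsequence has a further one along which this convergence holds at some $t>0$. For $\rho=\|R(qt)\|$ we have $u^2(1-\rho)\to t^\alpha$. By the first inequality in \eqref{dbl} and by (A1), condition ii) of Theorem \ref{T1} holds along that subsequence. Then \eqref{tdc} also holds along it with $\rho=1-u^{-2}$ and $\lambda=1$. The last statement therefore holds along the whole sequence. \QED

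\pf{Proof of Proposition \ref{P}} Take $v=b_n$, so that $np\to1$ and $u^2\sim2\ln n$. Theorem \ref{T3} applies with $\Gamma_{jl}=\lambda_{jl}/2$, and with any of the indices in the role of $0$. Together with Theorem \ref{T2} it shows that, for every non-empty index set $S$ and all real $x_j$,
$$n\,\pk{w(b_n)(g(X^{(j)})-b_n)>x_j\text{ for all }j\in S}$$
has the same limit as for $g=X_1$. By inclusion-exclusion the maxima have the same limit law as in the normal case, which is the one found in \cite{HR}. \QED

\section{Appendix}
We first state the known results used above. The inequalities (A1)--(A5) are dimension-free and pass to $\R^{\mathbb N}$ by finite-dimensional approximation.

(A1) (Borell \cite{Borell}.) If $\gamma(A)=\bP(a)$, $\gamma(B)=\bP(b)$ and $\rho\in[0,1)$, then $\pk{X\in A,X^\rho\in B}\le\pk{X_1>a,X_1^\rho>b}$.

(A2) (Bobkov \cite{Bobkov}.) If $h\in\D$ and $0\le h\le1$, then $\I(\E h)\le\E\I(h)+\E|\nabla h|$.

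(A3) (Gross \cite{Gross}, followed by Jensen's inequality.) For non-zero $g\in\D$,
$$2\E|\nabla g|^2\ge\E[g^2\ln(g^2/\E g^2)]\ge\E g^2\,\ln(1/\pk{g\ne0}).$$

(A4) (Ehrhard \cite{Ehr} and the isoperimetric inequality.) If $N=\sup_j\ip{h_j}X$ is a.s.\ finite and $0<\sup_j|h_j|\le1/u$, then $\Phi^{-1}(\pk{N\le t})$ is concave in $t$, with slopes at least $u$, on the interval where it is finite. The use of this concavity to study tails of Gaussian norms goes back to \cite{Tal}.

(A5) (Maurey and Pisier \cite{Pisier}.) For $g\in\D$ and $r\ge1$, $\|g(X^\rho)-g(X)\|_r\le C_r\sqrt{1-\rho}\,\|\nabla g\|_r$.

(A6) (See \cite{Bog,BL}.) For $g\in\D$, $h\in\ell^2$ and $\rho\in(0,1)$,
$$\nabla T_\rho g=\rho T_\rho\nabla g,\qquad\ip{\nabla T_\rho g(X)}h=\frac\rho{\sqrt{1-\rho^2}}\E[g(X^\rho)\ip hW\mid X].$$
If $0<\gamma(A)<1$, then $\Phi^{-1}(T_\rho\one_A)$ belongs to $\D$, and its gradient has norm at most $\rho/\sqrt{1-\rho^2}$.

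(A7) (Large deviations for Wiener chaos, \cite{Ledoux} and \cite[Section 3]{HW}.) For $g$ as in Theorem \ref{T2} b), as $s\to\infty$ the vector $(s^{-d}g,s^{1-d}\nabla g,s^{-d}\LL g)$ satisfies the large deviation principle in $\R\times\ell^2\times\R$ with speed $s^2$ and rate function
$$z\mapsto\inf\{|h|^2/2:\ (P(h),\nabla P(h),-dP(h))=z\}.$$
Its level sets are compact, since $P$ and $\nabla P$ are weak-to-norm continuous on balls of $\ell^2$.

\medskip
\pf{Proof of Lemma \ref{L4}} Let $\Sigma$ be the block operator obtained by subtracting $(1-K\ve)\Id$ from every block of the covariance of $(Y^{(j)})_j$. Its diagonal blocks are $K\ve\,\Id$. It suffices to show that $\Sigma\ge0$, for then $\Sigma/(K\ve)$ serves as the covariance of $(W^{(j)})_j$.

Let $D=(\Id-R_{jl})_{j,l}$, which is self-adjoint with norm at most $(k+1)\ve$. For $h=(h_0,\dots,h_k)$ with sum $s=\sum_jh_j$ we have
$$\ip h{\Sigma h}=(K-\delta)\ve|s|^2+\delta\ve|h|^2-(1-\delta\ve)\ip h{Dh}.$$
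Write $h=h'+h''$ with $h_j''=s/(k+1)$, so that $|h''|\le\min(|h|,|s|)$. Since $\sum_jh_j'=0$ and the block operator $(R_{jl})$ is non-negative, $\ip{h'}{Dh'}\le0$. Thus
$$\ip h{Dh}\le2\ip h{Dh''}-\ip{h''}{Dh''}\le3(k+1)\ve|h||s|.$$
As $4(K-\delta)\delta\ge9(k+1)^2$, it follows that $\ip h{\Sigma h}\ge0$. \QED

\end{document}
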